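# The Sharp Modulus of Continuity of the PL+JS Statistic and a Sard Theorem for Vietoris–Rips Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakayama (2025) compares point clouds through the Jensen–Shannon distance between regularized, normalized persistence landscapes. This PL+JS statistic is known to change by $O(\theta^{-2}h^{1/2})$ under a perturbation of size $h$, where $\theta$ is the regularization parameter. We determine its worst-case modulus of continuity up to constant factors, jointly for small $h$, small $\theta$ and a small lower bound on the landscape mass. The result concerns clouds of diameter at most one and arbitrary cardinality, without uniform mixing, for any fixed dimension $d\ge2$, homological degree and number of layers. In degree one, the optimal Lipschitz constant has order $\theta^{-9/10}$ in the plane, $\theta^{-1}\log^{-1/3}(1/\theta)$ in $\mathbb R^3$, and $\theta^{-1}$ for $d\ge4$. In each higher degree it has order $\theta^{-1}$ already in the plane. These rates come from a sharp Sard-type theorem. For such clouds, the $a$-neighborhood of the degree-one birth and death times has maximal measure of order $a^{1/5}$ in the plane and $\log^{-2/3}(1/a)$ in $\mathbb R^3$. There is no decay in any other case with $d\ge2$ and positive degree.

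## 1 Introduction

A statistic for detecting structural change should react little to small measurement errors. Persistence landscapes have this property in the supremum norm. Once they are normalized to probability densities and compared by a divergence, a new effect appears. A perturbation can create short bars at scales where the landscape was zero, and a divergence is most sensitive at exactly those scales.

For the PL+JS statistic, Nakayama (2025, Theorem 9) proves $1/2$-Hölder continuity with a constant independent of the number of points. In the default setting of that paper (cutoff $S=1$, mixing parameter $\gamma=0$), the constant has order $\theta^{-2}$. We ask how far this bound can be improved. The answer depends on a geometric question: how large a set of scales can be covered by the short bars of a bounded Euclidean cloud?

We obtain three results, all for clouds of diameter at most one in a fixed dimension $d\ge2$.

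1. **A Sard theorem for Vietoris–Rips filtrations.** In each positive degree we find the order of the largest possible measure of the $a$-neighborhood of the birth and death times (Theorem 2). The case of $\mathbb R^3$ uses a sharp logarithmic form of the Morse–Sard theorem in two variables (Lemma 3).

2. **Extremal clouds.** We construct clouds whose diagram in the given degree is almost empty, and in which a small perturbation creates bars at as many scales as Theorem 2 allows (Proposition 7). In all degrees $\ell\ge2$ these clouds are planar.

3. **The sharp modulus of continuity.** For $\gamma=0$, a fixed number of layers and small parameters, we prove matching upper and lower bounds (Theorem 10).

Two consequences of the third result are shown below.

| Degree and dimension | Optimal Lipschitz constant | Optimal modulus uniform in small $\theta$, for landscape mass bounded below |
|---|---|---|
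| $\ell=0$ | $\theta^{-1/2}\log^{1/2}(1/\theta)$ | $h\log^{1/2}(1/h)$ |
| $\ell=1,\ d=2$ | $\theta^{-9/10}$ | $h^{3/5}$ |
| $\ell=1,\ d=3$ | $\theta^{-1}\log^{-1/3}(1/\theta)$ | $h^{1/2}\log^{-1/3}(1/h)$ |
| $\ell=1,\ d\ge4$, or $\ell\ge2$ | $\theta^{-1}$ | $h^{1/2}$ |

## 2 Background and Related Work

### 2.1 Stability of Landscape Statistics

Bottleneck stability is due to Cohen-Steiner et al. (2007), and its Vietoris–Rips form is treated by Chazal et al. (2014). Bubenik (2015) introduced landscapes and proved their stability in the supremum norm. Nakayama (2025) combines these results with pointwise bounds on the regularized densities. That argument applies to arbitrary diagrams, so it does not see the ambient dimension or the degree.

### 2.2 Sard-Type Theorems

For the distance function to a compact set, which corresponds to the Čech filtration, Ferry (1976) showed that the critical values are null in $\mathbb R^2$ and $\mathbb R^3$, but need not be in $\mathbb R^4$; see also Fu (1985). Rataj and Zajíček (2020, Theorem 3.17) found the sharp upper Minkowski dimension $4/5$ in the plane. Our rate $a^{1/5}$ is the Vietoris–Rips counterpart of their exponent.

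For $C^{1,1}$ functions of two variables the critical values are null (Bates 1993; Bourgain et al. 2013). The entropy bounds of Yomdin (1983) give no decay of the neighborhood measure at this borderline smoothness. We know of no earlier logarithmic rate such as that of Lemma 3.

For Vietoris–Rips filtrations, Goričan and Virk (2023) relate degree-one births to local minima of the metric, and Koyama et al. (2023) use the relative neighborhood graph to compute them. Droz (2012) constructed a compact subset of $\mathbb R^4$ whose first Vietoris–Rips homology has infinite rank on an interval of scales. Corollary 6 shows that four is the least possible dimension for this, with coefficients in $\mathbb Z/2$.

Our constructions borrow several ideas. In degree one we use edges lying in no triangle, as Droz does, together with digit expansions in the style of Whitney (1935) and Grinberg (1985) and the contractions of Hausmann (1995). In even degrees we use inscribed equilateral star polygons, following the role of equilateral triangles in Adamaszek et al. (2019).

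## 3 Critical Values of Vietoris–Rips Filtrations

### 3.1 Setting and Statement

A *cloud* is a nonempty finite subset of $\mathbb R^d$, and $\mathcal C_d$ is the set of clouds of diameter at most one. The complex $\mathrm{VR}(X,r)$ consists of the finite subsets of $X$ of diameter at most $r$. Homology has coefficients in $\mathbb Z/2$.

The diagram $\mathcal D_\ell(X)$ is the multiset of finite bars $[u,v)$ in degree $\ell$. The landscape value $\lambda_m^X(t)$ is the $m$-th largest of the numbers $\min\{t-u,v-t\}_+$, or zero if there are fewer than $m$ bars. We write $d_H$ for the Hausdorff distance, $|A|$ for Lebesgue measure, and $[A]_a$ for the closed $a$-neighborhood of $A\subset\mathbb R$. Implied constants may depend on $d$, $\ell$ and, in Section 4, the number of layers.

**Proposition 1 (Standard facts).**

(i) For clouds $X,Y$, we have $\|\lambda_m^X-\lambda_m^Y\|_\infty\le2d_H(X,Y)$.

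(ii) Let $X$ be a cloud and $\ell\ge1$. If an $\ell$-cycle of $\mathrm{VR}(X,r)$ does not bound in $\mathrm{VR}(X,r')$, then $\lambda_1^X\ge(r'-r)/4$ on the middle half of $[r,r']$.

(iii) If every point of a set $X$ is within $\eta$ of $N\subset X$, then $H_\ell(\mathrm{VR}(X,r))\to H_\ell(\mathrm{VR}(X,r+2\eta))$ factors through $H_\ell(\mathrm{VR}(N,r+2\eta))$.

*Proof.* Part (i) combines Chazal et al. (2014) and Bubenik (2015). In (ii), some bar contains $[r,r']$. In (iii), a map $X\to N$ moving points by at most $\eta$ is contiguous to the inclusion. ∎

**Definition 1.** Let $\mathrm{Crit}_\ell(X)$ be the set of endpoints of the bars of $\mathcal D_\ell(X)$. For $\ell\ge1$, $d\ge2$ and $0<a\le1$, put
$$
\varphi(a)=\varphi_{\ell,d}(a):=\begin{cases}a^{1/5},&\ell=1,\ d=2,\\ \log^{-2/3}(e/a),&\ell=1,\ d=3,\\ 1,&\text{otherwise.}\end{cases}
$$

**Theorem 2 (Quantitative Sard theorem).** *For $\ell\ge1$, $d\ge2$ and $0<a\le1$,*
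$$
\sup_{X\in\mathcal C_d}\bigl|[\mathrm{Crit}_\ell(X)]_a\bigr|\asymp\varphi(a).
$$

The upper bound is proved in Sections 3.2–3.3 and the lower bound in Sections 3.4–3.5.

### 3.2 A Logarithmic Morse–Sard Estimate

**Lemma 3.** *Let $E\subset\mathbb R^2$ have diameter at most one, and let $g:E\to\mathbb R$ satisfy $|g(p)-g(q)|\le\|p-q\|^2$. Then*
$$
|[g(E)]_a|\lesssim\log^{-2}(e/a),\qquad 0<a\le1.
$$

*Proof.* Replace $E$ by a maximal subset on which the values of $g$ are pairwise at least $a$ apart. The measure in question is at most $4a\,\#E$, and the points of $E$ are now at least $\sqrt a$ apart.

Let $\delta(x)=\operatorname{dist}(x,E)$. Subtract a constant from $g$ so that $|g|\le1$. Whitney's extension theorem (Stein 1970, Ch. VI, Theorem 4) extends $g$ to a $C^1$ function on $\mathbb R^2$ whose gradient vanishes on $E$ and is $L$-Lipschitz, for an absolute constant $L\ge2$. Thus $\|\nabla g\|\le L\delta$.

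For $j\ge0$ and $T\subset E$, set
$$
s_j=2^j\sqrt a,\qquad w_j=(1-\delta/s_j)_+,
$$
$$
U_j(T)=\{x:\operatorname{dist}(g(x),g(T))\le s_j^2\},\qquad A_j(T)=\int_{U_j(T)}w_j .
$$
We claim that, with $c=(108L)^{-2}$,
$$
A_j(T)\ge c\,(j+1)^2a\,\#T\qquad\text{for all }T\subset E. \tag{1}
$$

For $j=0$, consider the discs of radius $\sqrt a/(2L)$ about the points of $T$. They are disjoint and lie in $U_0(T)$, and $w_0\ge1/2$ on them. This gives (1).

Assume (1) for $j$, and write $s=s_j$. Partition $\mathbb R$ into half-open intervals $I$ of length $s^2$, and let $T_I=T\cap g^{-1}(I)$. Since $s^2/a$ is an integer, $a\,\#T_I\le s^2$. For nonempty $T_I$, define
$$
\psi_I=\min\Bigl\{1,\ 2-\frac{\operatorname{dist}(g,g(T_I))}{s^2},\ 3-\frac{2\delta}{s}\Bigr\}_+ .
$$
This Lipschitz function has compact support and equals one on $U_j(T_I)\cap\{\delta\le s\}$.

The third entry of the minimum is active only where $\delta\ge s$, so $\|\nabla\psi_I\|\le L\delta/s^2$ almost everywhere. Where $\psi_I>0$ we have $\delta\le3s/2$, and hence $w_{j+1}-w_j\ge\delta/(6s)$. The planar Sobolev inequality $\|\psi\|_2\le\|\nabla\psi\|_1$ therefore gives
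$$
\sqrt{A_j(T_I)}\le\frac{6L}{s}\int_{\{\psi_I>0\}}(w_{j+1}-w_j).
$$
The sets $\{\psi_I>0\}$ lie in $U_{j+1}(T)$, and each point belongs to at most six of them. Using (1) for $T_I$ and $s\ge\sqrt{a\,\#T_I}$, we obtain
$$
A_{j+1}(T)-A_j(T)\ge\frac1{36L}\sum_I s\sqrt{A_j(T_I)}\ge\frac{\sqrt c\,(j+1)}{36L}\,a\,\#T=3c(j+1)\,a\,\#T.
$$
Since $3(j+1)\ge2j+3$, this proves (1).

Finally, take the largest $j$ with $s_j\le1$. Then $A_j(E)\le4\pi$ and $j+1\asymp\log(e/a)$, so (1) gives the result. ∎

### 3.3 Upper Bounds in Degree One

Distinct points $x,y\in X$ are *relative neighbors* if no $z\in X$ satisfies $\max\{\|z-x\|,\|z-y\|\}<\|x-y\|$.

Order the simplices on a cloud $X$ compatibly with the filtration. In the persistence pairing, each bar of $\mathcal D_1(X)$ is created by its own edge. The bar has died by time $t$ if, in $\mathrm{VR}(X,t)$, that edge is homologous to a path of earlier edges. In particular, the edge creating a bar of positive length joins relative neighbors.

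**Lemma 4.** *Let $x,y\in X$ be relative neighbors at distance $r$. Let $x',y'\in X$ be at distance $r'\le r$, with $\|x'-x\|<r$ and $\|y'-y\|<r$. Put $\xi=(x'+y'-x-y)/2$. Then*
$$
r^2-r'^2\le2\|\xi\|^2,\qquad 0\le\|x'-y\|^2-r^2\le2\|\xi\|^2,\qquad|\langle x-y,\xi\rangle|\le\|\xi\|^2 .
$$

*Proof.* Let $u=x'-x$ and $v=y'-y$. The numbers $P=\|x'-y\|^2-r^2$ and $Q=\|x-y'\|^2-r^2$ are nonnegative because $x,y$ are relative neighbors. Expanding gives
$$
P+Q+(r^2-r'^2)=2\langle u,v\rangle\le2\|\xi\|^2,
$$
which proves the first two claims. Also $P-Q=4\langle x-y,\xi\rangle+\|u\|^2-\|v\|^2$. Hence
$$
4|\langle x-y,\xi\rangle|\le2\langle u,v\rangle+\|u\|^2+\|v\|^2=4\|\xi\|^2. \qquad∎
$$

**Proposition 5 (One dyadic scale).** *Let $X\in\mathcal C_d$ and $0<a\le\rho\le1$. Let $\Sigma_\rho$ consist of the distances in $(\rho,2\rho]$ between relative neighbors, together with the death times of the degree-one bars born in $(\rho,2\rho]$. Then*
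$$
|[\Sigma_\rho]_a|\lesssim\begin{cases}a^{1/2}\rho^{-3/2},&d=2,\\ \rho^{-2}\log^{-2}(e\rho/a),&d=3.\end{cases}
$$

*Proof.* Tile $\mathbb R^d$ by cubes of diameter $\rho/10$. Orient each pair of relative neighbors at distance in $(\rho,2\rho]$, and group these pairs by the cubes containing their first and second points. There are $O(\rho^{-d})$ groups.

Fix a group and a member $(x_0,y_0)$. Let $\Pi$ be the orthogonal projection onto $(x_0-y_0)^\perp$. For two members of the group, labeled as in Lemma 4, we have $\|\xi\|\le\rho/10$ and $\|(x-y)-(x_0-y_0)\|\le\rho/5$. Thus $|\langle x_0-y_0,\xi\rangle|\le0.3\rho\|\xi\|$, and so $\|\Pi\xi\|\ge\|\xi\|/2$.

Assign to $(x,y)$ the point $p=\Pi(x+y)/\rho$. These points form a set $E\subset\mathbb R^{d-1}$ of diameter at most one, and $\|\xi\|\le\rho\|p-p'\|$. Lemma 4 gives
$$
r-r'\le\rho\|p-p'\|^2,\qquad \|x'-y\|-r\le\rho\|p-p'\|^2. \tag{2}
$$
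Hence $g(p)=r/\rho$ is well defined and satisfies $|g(p)-g(p')|\le\|p-p'\|^2$.

Suppose that $xy$ creates a bar and that $x'y'$ is an earlier edge of the group. At time $\|x'-y\|$, the triangles $xx'y$ and $x'y'y$ make $xy$ homologous to the path $x,x',y',y$ of earlier edges. By (2), the bar has length at most $\rho\|p-p'\|^2$.

For $0<\beta\le1$, the bars of this group that are longer than $\rho\beta$ therefore have $\sqrt\beta$-separated points $p$. There are $O(\beta^{-(d-1)/2})$ of them. Every other death lies within $\rho\beta$ of a birth. If $\alpha:=a/\rho\le\beta$, the contribution of the group is thus at most a constant times
$$
\rho\bigl(|[g(E)]_\beta|+\alpha\beta^{-(d-1)/2}\bigr).
$$

For $d=2$, take $\beta=\alpha$. Covering $E$ by intervals of length $\sqrt\beta$ gives $|[g(E)]_\beta|\lesssim\sqrt\beta$. For $d=3$, take $\beta=\sqrt\alpha$ and apply Lemma 3. Summing over the groups completes the proof. ∎

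*Proof of the upper bound in Theorem 2.* Since $\mathrm{Crit}_\ell(X)\subset[0,1]$, only $\ell=1$ and $d\in\{2,3\}$ need an argument. Put $\rho_0=\varphi(a)\ge a$, and sum Proposition 5 over $\rho=2^j\rho_0\le1$. The bars born after $\rho_0$ contribute $O(a^{1/2}\rho_0^{-3/2})$ if $d=2$, and $O(\rho_0^{-2}\log^{-2}(e/a))$ if $d=3$. Both are $O(\rho_0)$.

Let $N$ be a maximal $\rho_0$-separated subset of $X$. The complex $\mathrm{VR}(N,3\rho_0)$ has $O(\rho_0^{-d})$ edges. By Proposition 1(iii), only $O(\rho_0^{-d})$ bars born by time $\rho_0$ survive past $3\rho_0$. The bars born by time $\rho_0$ therefore contribute $O(\rho_0+a\rho_0^{-d})=O(\rho_0)$. ∎

**Corollary 6.** *If $X\subset\mathbb R^3$ is compact, then $H_1(\mathrm{VR}(X,r))$ is finite-dimensional for all $r$ outside a closed set of measure zero.*

*Proof.* Rescale so that $\operatorname{diam}X\le1$. Let $Z$ consist of $0$ and the distances between relative neighbors of $X$. It is closed by compactness. The set $Z\cap(\rho,2\rho]$ lies within $a$ of finitely many of its elements. Apply Proposition 5 to the corresponding pairs and let $a\to0$. This shows that $Z$ is null.

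For positive $r\notin Z$, choose $r'<r$ with $[r',r]\cap Z=\emptyset$. By compactness there is $\eta>0$ such that every edge with length in $[r',r]$ lies in a triangle whose other sides are shorter by at least $\eta$. Repeated replacement shows that $H_1(\mathrm{VR}(X,r'))\to H_1(\mathrm{VR}(X,r))$ is onto. This map has finite rank by Proposition 1(iii). ∎

### 3.4 Extremal Clouds in Degree One

For the application in Section 4, the examples must have no long bars, since these would dominate the normalization. We therefore prove more than Theorem 2 requires.

**Proposition 7 (Extremal clouds).** *Fix $\ell\ge1$, $d\ge2$ and a ball $B\subset\mathbb R^d$. There are $c,C>0$ such that, for every sufficiently small $b>0$, there exist a cloud $X\subset B$ and clouds $Y_\varepsilon\subset B$, $0<\varepsilon\le b$, with the following properties.*

(i) $d_H(X,Y_\varepsilon)\le Cb$.

(ii) *Every bar of $\mathcal D_\ell(Y_\varepsilon)$ has length at most $\varepsilon$.*

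(iii) *$\lambda_1^X\ge b$ on a set of measure at least $c\varphi(b)$.*

Since $\varphi(Kb)\asymp\varphi(b)$ for fixed $K$, we may rescale. It thus suffices to work in a ball of bounded radius and to obtain $\lambda_1^X\gtrsim b$ in (iii). In degree one, the construction uses the following sequences.

**Lemma 8.** *Let $k\in\{1,2,3\}$, $n\ge1$ and $J=2^{kn}$. There are $q_0=0,q_1,\dots,q_{J-1}\in\mathbb R^k$ such that*
$$
\operatorname{dist}(q_j,[0,q_{j'}])^2\ge j-j'\qquad(j'<j),
$$
*and $\max_j\|q_j\|^2$ is $O(J^2)$, $O(J\log^2J)$ and $O(J)$ for $k=1,2,3$, respectively.*

*Proof.* Define $L_t=\sum_{t'<t}L_{t'}+2^{k(t+1)/2}$ for $t\ge0$. Write $j$ in binary and set
$$
j=\sum_{t<n}\sum_{i<k}\epsilon_{t,i}2^{kt+i},\qquad q_j=\sum_{t<n}L_t\,(\epsilon_{t,0},\dots,\epsilon_{t,k-1}).
$$
Suppose that the leading digit in which $j>j'$ differ is $(t,i)$. Then $j-j'<2^{k(t+1)}$. The $i$-th coordinate of $q_j$ exceeds that of every point of $[0,q_{j'}]$ by at least $2^{k(t+1)/2}$, which proves the distance bound. The size bounds follow from $\sum_{t<n}L_t=\sum_{t=1}^n2^{n-t}2^{kt/2}$. ∎

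After rescaling, the function $q_j\mapsto j$ with $k=2$ also shows that Lemma 3 is sharp.

*Proof of Proposition 7 for $\ell=1$.* Let $k=\min\{d-1,3\}$, and work in $\mathbb R^k\times\mathbb R$. Put $\rho=\varphi(b)$ and $I=\lfloor1/\rho\rfloor$. Let $J$ be the largest power of $2^k$ with $Jb\le\rho^2$. Then $J\to\infty$ as $b\to0$, and $\rho\lesssim IJb\le\rho$.

Set $p_j=3\sqrt{\rho b}\,q_j$. In the three cases of Lemma 8, $\|p_j\|^2$ is $O(\rho^5/b)$, $O(\rho^3\log^2(e/b))$ and $O(\rho^3)$. Each is $O(1)$ by the definition of $\varphi$.

For $0\le i<I$ and $0\le j<J$, put
$$
z_i=5i\rho,\qquad r_{ij}=\rho+(iJ+j)b\in[\rho,2\rho).
$$
Let $Y$ be the union of the *lower* segments $[0,p_j]\times\{z_i\}$ and the *upper* segments $[0,p_j]\times\{z_i+r_{ij}\}$. We call $i$ the level. The set $Y$ is bounded uniformly in $b$.

*The unperturbed clouds.* Let $Y_\varepsilon$ be a finite $(\varepsilon/3)$-dense subset of $Y$ containing all points of $Y$ on the vertical axis. For $0\le t\le1$, the map $(x,z)\mapsto(tx,z)$ preserves $Y$ and does not increase distances. Composing with a nearest-point map gives simplicial maps $\mathrm{VR}(Y_\varepsilon,r)\to\mathrm{VR}(Y_\varepsilon,r+\varepsilon)$, which are contiguous for nearby values of $t$.

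At $t=1$ this map is the inclusion. At $t=0$ it factors through the Vietoris–Rips complex of a subset of a line, which has no first homology. This proves (ii).

*The perturbed cloud.* Sample each segment, including its endpoints, with gaps at most $b$. Form $X$ by adding the points
$$
u_{ij}=(p_j,\ z_i+b),\qquad v_{ij}=(p_j,\ z_i+r_{ij}-b),
$$
which we call lower and upper, respectively. Property (i) is clear.

Fix $i$ and $j\ge2$, and put $t=r_{ij}-b$. The edge $u_{ij}v_{ij}$ has length $t-b$. We claim that it lies in no triangle at scales below $t$. Points of other levels are at distance at least $3\rho>t$ from its endpoints. Within level $i$ there are three cases.

- An upper point of index $j'\ge j$, other than $v_{ij}$, is at vertical distance at least $t$ from $u_{ij}$.
- An upper point of index $j'<j$ is at vertical distance at least $t-(j-j'+1)b>0$ from $u_{ij}$. Its squared distance from $u_{ij}$ is therefore at least $t^2-8\rho b(j-j')+9\rho b(j-j')\ge t^2$.
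- The lower segments are at vertical distance $t$ from $v_{ij}$. For $j'\ne j$, we have $\|u_{ij'}-v_{ij}\|^2\ge(t-b)^2+9\rho b\ge t^2$.

This proves the claim.

At scale $t-b\ge\rho$ the edge lies on a cycle. Follow the upper segment to the axis, pass through $(0,z_i+\rho)$ and $(0,z_i)$, and return along the lower segment. By the claim, this cycle does not bound before time $t$.

We have found $I(J-2)\asymp\rho/b$ disjoint intervals of length $b$, each contained in a bar. Thus $\lambda_1^X\ge b/4$ on a set of measure $\gtrsim\rho$. ∎

### 3.5 Extremal Planar Clouds in Higher Degrees

We first give a criterion that excludes long bars. Suppose that a cloud is partitioned as $Z=Z_0\sqcup\dots\sqcup Z_q$, with each part totally ordered. Write $\wedge$ and $\vee$ for minimum and maximum within a part. We assume that
$$
\max\bigl\{\|(x\wedge x')-(y\wedge y')\|,\ \|(x\vee x')-(y\vee y')\|\bigr\}\le\max\{\|x-y\|,\|x'-y'\|\} \tag{3}
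$$
for all $x,x'\in Z_i$ and $y,y'\in Z_j$, including $i=j$. A *transversal* is a simplex with exactly one vertex in each part. Two transversals are *adjacent* if their union is a simplex.

**Lemma 9.** *Assume (3), $q\ge1$ and $r\le r'$. Suppose that any two transversals at scale $r$ are joined by a chain of adjacent transversals at scale $r'$. Then $H_q(\mathrm{VR}(Z,r))\to H_q(\mathrm{VR}(Z,r'))$ is zero.*

*Proof.* Let $K=\mathrm{VR}(Z,r')$. For nonempty $J\subset\{0,\dots,q\}$, consider the simplices $\sigma$ that meet exactly the parts indexed by $J$. They form the face poset of a polyhedral complex $Q_J$, in which the cell of $\sigma$ is the product of the simplices $\sigma\cap Z_j$. By (3),
$$
\sigma\wedge\tau:=\{x\wedge y:\ x\in\sigma\cap Z_j,\ y\in\tau\cap Z_j,\ j\in J\}
$$
is an operation on this poset that preserves inclusion in each argument. The same holds for $\vee$.

For a vertex $v$ of $Q_J$, the maps $\sigma\mapsto\sigma\wedge v$ and $\sigma\mapsto\sigma\vee v$ fix $v$, so they preserve its component. Each component therefore has a coordinatewise least vertex $v^-$ and a greatest vertex $v^+$.

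Comparable order-preserving maps are homotopic. Hence the maps $\sigma\mapsto\sigma\wedge\tau$ on a component are all homotopic as $\tau$ ranges over that component. For $\tau=v^+$ this map is the identity, and for $\tau=v^-$ it is constant. Every component of $Q_J$ is thus contractible.

Let $K^i$ consist of the simplices meeting at most $i+1$ parts. Then
$$
C_*(K^i,K^{i-1})\cong\bigoplus_{\#J=i+1}C_{*-i}(Q_J),
$$
so $H_*(K^i,K^{i-1})$ is concentrated in degree $i$. It follows that $H_q(K^{q-1})=0$, and that $H_q(K)$ injects into $H_0(Q_{\{0,\dots,q\}})$. This injection sends a cycle to the sum of its transversals.

A $q$-cycle has an even number of transversals, because collapsing each part to a point maps it to a $q$-cycle of the $q$-simplex. If the cycle exists at scale $r$, its transversals lie in one component. Its class in $H_q(K)$ is therefore zero. ∎

*Proof of Proposition 7 for $\ell\ge2$.* Identify $\mathbb R^2$ with $\mathbb C$. Let $n\ge3$ be the odd member of $\{\ell,\ell+1\}$, and put
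$$
\beta=\frac{\pi}{2n},\qquad\zeta=e^{\mathrm i(\pi-2\beta)},\qquad D=|1-\zeta|=2\cos\beta,\qquad\kappa=\tfrac23\sin\beta .
$$
The powers of $\zeta$ form a regular $n$-gon. Its diameter $D$ is attained exactly by consecutive powers.

*The arcs.* For small $\alpha>0$, let $w=1-De^{\mathrm i\alpha}$. The circle $\{z:|z-w|=D|z|\}$ passes through $1$. It has a smooth parametrization $z(s)$ with
$$
z(0)=1,\qquad z'(0)=\frac{\sin\alpha}{D-\cos\alpha}+\mathrm i .
$$
For $j\in\mathbb Z/n$, define
$$
V_j=\zeta^jz([0,s_*]),\qquad F(s,t)=|z(s)-\zeta z(t)|,\qquad R(s)=F(s,s)=|z(s)-w|.
$$
We fix $\alpha$, and then $s_*>0$, so small that the arcs are disjoint, avoid $w$, and have the following properties for $s,t\in[0,s_*]$.

- **(a)** $-\partial_sF$ and $\partial_tF$ lie in $[\kappa,2\kappa]$, and $0<R'\le2^{-n-2}\kappa$.
- **(b)** For $i\ne j$, the distance $|\zeta^iz(s)-\zeta^jz(t)|$ increases in one variable and decreases in the other. The distance $|z(s)-z(t)|$ increases when the interval between $s$ and $t$ is enlarged.
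- **(c)** For some $\eta>0$, all distances in $\{w\}\cup\bigcup_jV_j$ are at most $D-\eta$, except those between consecutive arcs and those between $w$ and $V_0$.
- **(d)** $\operatorname{Re}(z(s)-w)\ge0.9|z(s)-w|$ and $\operatorname{Re}(z(s)-\zeta^{\pm1}z(t))\ge1$.

To justify this choice, note that $R'(0)=D\operatorname{Re}z'(0)$ is positive and tends to zero with $\alpha$. The last assertion of (b) holds on every short regular arc. The other assertions follow by continuity from $\alpha=s=t=0$. There $w\in(-1,0)$, and the two partial derivatives in (b) are $\mp\cos(\vartheta/2)$, where $\zeta^{j-i}=e^{\mathrm i\vartheta}$ with $0<\vartheta<2\pi$. They are nonzero because $n$ is odd, and they equal $\mp\sin\beta$ when $j=i+1$.

Write $P(s)=\{\zeta^jz(s):j\in\mathbb Z/n\}$. Both $P(s)$ and $P(s)\cup\{w\}$ have diameter $R(s)$.

*The unperturbed clouds.* For a finite set $\mathcal S\subset[0,s_*]$ containing $0$ and $s_*$, let $Z=\bigcup_{s\in\mathcal S}P(s)$. Order each arc by its parameter. Property (b) gives (3), which remains valid when $\{w\}$ is added as a further part.

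Consider a transversal at scale $r$, with or without $w$, and with parameters $(t_j)$. If $t^*=t_{j+1}$ is its largest parameter, then $R(t^*)\le F(t_j,t_{j+1})\le r$. By (3), the parameters $(t_j\wedge t)$ define a transversal at scale $r$ for every $t\le t^*$ in $\mathcal S$.

Let $t$ decrease to $0$. If $\mathcal S$ is fine enough, successive transversals are adjacent at scale $r+\varepsilon$. The last one has all parameters equal to zero. Lemma 9 now shows that
$$
\text{all bars of }\mathcal D_{n-1}(Z)\text{ and of }\mathcal D_n(Z\cup\{w\})\text{ have length at most }\varepsilon. \tag{4}
$$
Take such an $\mathcal S$ with gaps at most $\varepsilon$. Put $Y_\varepsilon=Z$ if $\ell$ is even and $Y_\varepsilon=Z\cup\{w\}$ if $\ell$ is odd. This gives (ii).

*A family of cycles.* For $s>0$, let $\Gamma(s)$ be the boundary of the abstract cross-polytope on $P(0)\cup P(s)$ with antipodal pairs $\{\zeta^jz(0),\zeta^{j+1}z(s)\}$. By (a) and (c), it is an $(n-1)$-cycle at scale $R(s)$.

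Its only facets meeting every arc are $P(0)$ and $P(s)$. Indeed, such a facet containing $\zeta^jz(0)$ omits $\zeta^jz(s)$, and hence contains $\zeta^{j-1}z(0)$.

Assume $2b\le\min\{\eta,1\}$. Define $s_k\in[0,s_*]$ by $R(s_k)=r_k:=D+kb$, for all integers $k\ge0$ for which this is possible. There are $\asymp1/b$ such indices, and $2^{n+2}b/\kappa\le s_{k+1}-s_k\lesssim b$.

*Even degree, $\ell=n-1$.* Let $X=\bigcup_kP(s_k)$, which satisfies (i). By (a), every point of $X\setminus P(s_k)$ is at distance greater than $r_k+b$ from some vertex of $P(s_k)$. So $P(s_k)$ is a maximal simplex at scale $r_k+b$. For $k\ge1$, the cycle $\Gamma(s_k)$ exists at scale $r_k$ and contains this simplex, so it does not bound at scale $r_k+b$. Proposition 1(ii) gives (iii).

*Odd degree, $\ell=n$.* Choose $\mathcal S$ containing every $s_k$ and so fine that (4) holds with $\varepsilon=b/4$. Put
$$
a_k=z(s_k)-b,\qquad w'=w-b,\qquad X=Z\cup\{a_k\}_k\cup\{w'\}.
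$$
Again (i) holds. Fix $k\ge1$.

By (4), $\Gamma(s_k)=\partial\Theta$ for a chain $\Theta$ in $\mathrm{VR}(Z,r_k+b/4)$. By (d), the point $a_k$ is closer than $z(s_k)$ to every point of $V_{\pm1}$. Together with (c), this lets us replace $z(s_k)$ by $a_k$ in both chains, giving $\Gamma'=\partial\Theta'$ at the same scale.

Every vertex of $\Gamma'$ is within $r_k$ of $w'$. This follows from (c), from $|a_k-w'|=r_k$, and from $|z(0)-w'|\le D+b$. Hence $w'*\Gamma'+\Theta'$ is an $n$-cycle at scale $r_k+b/4$, where $*$ denotes the cone.

Let $\chi$ be the $n$-cochain equal to one exactly on the simplices
$$
\{w',a_k,x_1,\dots,x_{n-1}\},\qquad x_j\in V_j .
$$
It takes the value one on our cycle. We show that it is a cocycle at scale $r_k+b/2$.

Consider an $(n+1)$-simplex at that scale, obtained from such a simplex by adding a vertex $y$. If $y\in V_j$ with $j\ne0$, then $\chi$ equals one on exactly two faces, which cancel.

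Otherwise either $y=z(s)$ for some $s$, or $y=a_{k'}$ with $k'\ne k$, in which case we put $s=s_{k'}$. In the first case $|y-w'|\ge R(s)+0.9b$ by (d). In the second case $|y-w'|=r_{k'}$. Either way $R(s)\le r_k-0.4b$, so (a) gives
$$
s_k-s\ge1.6\cdot2^nb/\kappa. \tag{5}
$$
Write $x_j=\zeta^jz(t_j)$, and put $t_0=s$ and $t_n=s_k$. Then $F(t_j,t_{j+1})\le r_k+1.5b$ for $0\le j<n$. Let $u_j=(s_k-t_j)_+$. When $u_j>0$, property (a) gives
$$
F(t_j,t_{j+1})\ge r_k+\kappa u_j-2\kappa u_{j+1}.
$$
Thus $u_j\le2u_{j+1}+1.5b/\kappa$ for every $j<n$. Since $u_n=0$, we get $u_0\le1.5\cdot2^nb/\kappa$, contradicting (5). So this case does not occur.

Therefore $\chi$ is a cocycle, and our cycle does not bound at scale $r_k+b/2$. Proposition 1(ii) gives (iii). ∎

*Proof of the lower bound in Theorem 2.* Apply Proposition 7 in a ball of diameter one. Letting $\varepsilon\to0$ in Proposition 1(i) gives $\lambda_1^X\le2Cb$.

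A positive landscape value at $t$ is the distance from $t$ to an endpoint of a bar. Thus, for every cloud and every layer,
$$
\{0<\lambda_m^X\le a\}\subset[\mathrm{Crit}_\ell(X)]_a . \tag{6}
$$
Taking $b=a/(2C)$ proves the bound for small $a$. Monotonicity in $a$ gives the remaining range. ∎

## 4 The Modulus of Continuity of the PL+JS Statistic

### 4.1 The Statistic and Its Modulus

Fix the degree $\ell\ge0$ and the number of layers $M\ge1$. For $X,Y\in\mathcal C_d$ and $\theta\in(0,1]$, define on $[0,1]$
$$
f_X=\frac4M\sum_{m=1}^M\lambda_m^X,\qquad\mu(X)=\int_0^1f_X,\qquad p_X=\frac{f_X+\theta}{\mu(X)+\theta},
$$
and set $\Delta(X,Y)=d_{\mathrm{JS}}(p_X,p_Y)$. Here $d_{\mathrm{JS}}$ is the square root of the Jensen–Shannon divergence in bits. This is Definition 2 of Nakayama (2025) with $S=1$ and $\gamma=0$, and $\mu(X)$ is the normalized landscape mass of that paper.

**Definition 2.** The *modulus of continuity* is
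$$
\Omega(h,\theta,\mu):=\sup\{\Delta(X,Y):\ X,Y\in\mathcal C_d,\ d_H(X,Y)\le h,\ \mu(X)\ge\mu,\ \mu(Y)\ge\mu\}.
$$

Since $d_{\mathrm{JS}}$ is a metric (Endres and Schindelin 2003), perturbing one window within this class changes the two-window statistic by at most $\Omega$. Starting from two equal windows shows that this bound cannot be lowered.

We compute with the Hellinger distance $\mathsf H(p,q)=\|\sqrt p-\sqrt q\|_2$. Topsøe (2000) proves that $V/(4\log2)\le d_{\mathrm{JS}}^2\le V/2$, where $V=\int(p-q)^2/(p+q)$. Since $\mathsf H^2\le V\le2\mathsf H^2$, it follows that
$$
\tfrac12\mathsf H\le d_{\mathrm{JS}}\le\mathsf H. \tag{7}
$$

### 4.2 Matching Upper and Lower Bounds

**Theorem 10 (Sharp modulus of continuity).** *Fix $d\ge2$, $\ell\ge0$ and $M\ge1$. There is $c_0>0$ such that the following holds for $0<h,\theta\le c_0$ and $0\le\mu\le c_0$. If $\ell\ge1$, then*
$$
\Omega(h,\theta,\mu)\asymp\min\left\{1,\ h\sqrt{\frac{\varphi(h+\theta)}{(h+\theta)(\mu+\theta)}}\right\}.
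$$
*If $\ell=0$, then*
$$
\Omega(h,\theta,\mu)\asymp\min\left\{1,\ \frac{h}{\sqrt{\mu+\theta}}\log^{1/2}\Bigl(2+\frac{\sqrt{\mu+\theta}}{h+\theta}\Bigr)\right\}.
$$

The lower bound needs a way to add landscape mass without disturbing the extremal clouds.

**Lemma 11.** *Let $\ell\ge1$ and $\sigma=\sin\frac{\pi}{2\ell+2}$, and let $B$ be the ball of radius $\sigma/10$ about the origin. For $0<s\le1/5$ there is a cloud $W_s$ such that $f_{W_s}$ is supported in $[\sigma s,s]$ and $\mu(W_s)=c_1s^2$, where $c_1>0$ is a constant. Moreover, for every cloud $Z\subset B$, we have $Z\cup W_s\in\mathcal C_d$ and*
$$
\max\{f_Z,f_{W_s}\}\le f_{Z\cup W_s}\le f_Z+f_{W_s}.
$$

*Proof.* Let $W_s$ be the vertex set of a regular $(2\ell+2)$-gon of diameter $s$, with center $\frac{1+s}2e_1$ and one vertex at $y^*=\frac12e_1$. Its side length is $\sigma s$. Just below scale $s$, its complex is the boundary of a cross-polytope, which is an $\ell$-sphere. This gives the assertions about $W_s$.

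Every $y\in W_s$ satisfies $\langle y-y^*,e_1\rangle\ge\sigma\|y-y^*\|$. Hence $y^*$ is the point of $W_s$ nearest to each point of $B$.

For $r<2/5$, the complex of $Z\cup W_s$ is the disjoint union of the complexes of $Z$ and $W_s$. For $r\ge1/5$, both pieces are simplices, and every other vertex of $W_s$ has a link that is a cone with apex $y^*$. Deleting these vertices preserves the homotopy type and leaves a complex with contractible components.

Therefore $\mathcal D_\ell(Z\cup W_s)=\mathcal D_\ell(Z)\uplus\mathcal D_\ell(W_s)$, and the inequalities follow. ∎

*Proof of Theorem 10.* Throughout, put $b=h+\theta$.

*Upper bounds.* Let $X,Y$ be as in Definition 2, and let $\mu^*=\max\{\mu(X),\mu(Y)\}$. In $L^2$ we have $\bigl\|u/\|u\|-v/\|v\|\bigr\|\le2\|u-v\|/\max\{\|u\|,\|v\|\}$. Combining this with the reverse triangle inequality in $\mathbb R^M$ gives
$$
\mathsf H(p_X,p_Y)^2\le\frac4{\mu^*+\theta}\cdot\frac1M\sum_{m=1}^M\int_0^1\Bigl(\sqrt{4\lambda_m^X+\theta}-\sqrt{4\lambda_m^Y+\theta}\Bigr)^2 .
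$$
If $0\le y'\le y\le y'+2h$, then considering $y\ge h$ and $y<h$ separately gives
$$
\bigl(\sqrt{4y+\theta}-\sqrt{4y'+\theta}\bigr)^2\le\frac{16\min\{y,2h\}^2}{4y+\theta}\le\frac{64h^2}{y+b}\,\mathbf 1_{\{y>0\}} .
$$
By Proposition 1(i) and (7),
$$
\Delta(X,Y)^2\le\frac{512h^2}{\mu^*+\theta}\max_\lambda\int_{\{\lambda>0\}}\frac{dt}{\lambda(t)+b}, \tag{8}
$$
where $\lambda$ ranges over the first $M$ layers of $X$ and of $Y$.

For $\ell\ge1$, split the integral according to the dyadic size of $\lambda$. By (6) and Theorem 2, it is
$$
\lesssim\sum_{j\ge0,\ 2^jb\le1}\frac{\varphi(2^jb)}{2^jb}\lesssim\frac{\varphi(b)}b .
$$
For $\ell=0$, each nonzero layer is a single tent on an interval $[0,v]$ with $v^2\le M\mu^*$. The integral then equals $2\log(1+v/(2b))$. Moreover, $y\mapsto y^{-1}\log(2+\sqrt y/b)$ is decreasing. Since $\mu^*\ge\mu$ and $\Delta\le1$, both upper bounds follow from (8).

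*Lower bound for $\ell\ge1$.* Apply Proposition 7 in the ball of Lemma 11, with $2Mb$ in place of $b$. Then $f_X\ge8b$ on a set $G$ with $|G|\gtrsim\varphi(b)$. Also $\lambda_1^X\lesssim b$, so (6) and Theorem 2 give $\mu(X)\le C_1b\varphi(b)$. Put
$$
\nu=\mu+\theta+C_1b\varphi(b).
$$
The choices $s=\sqrt{\nu/c_1}$ and $s=(2/\sigma)\sqrt{\nu/c_1}$ give disjoint intervals $[\sigma s,s]$. Both choices are at most $1/5$ if $c_0$ is small. For one of them, the cloud $W=W_s$ has $f_W=0$ on a subset $G'\subset G$ with $|G'|\ge|G|/2$. In addition, $\nu\le\mu(W)\lesssim\nu$.

On $G'$, Lemma 11 gives
$$
p_W\le\frac b{\mu(W)+\theta},\qquad p_{X\cup W}\ge\frac{4b}{\mu(W)+\theta}.
$$
As $\varepsilon\to0$, the density $p_{Y_\varepsilon\cup W}$ converges uniformly to $p_W$. For small $\varepsilon$ we therefore have
$$
\mathsf H(p_{X\cup W},p_{Y_\varepsilon\cup W})^2\gtrsim b\varphi(b)/\nu .
$$

Interpolate linearly between all pairs in $X\times Y_\varepsilon$ at distance at most $d_H(X,Y_\varepsilon)$. This joins $X$ to $Y_\varepsilon$ through $O(b/h)$ clouds in $B$, with successive Hausdorff distances at most $h$. After adding $W$, each of these clouds has mass at least $\mu$. The triangle inequality and (7) give
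$$
\Omega(h,\theta,\mu)\gtrsim\frac hb\min\left\{1,\sqrt{\frac{b\varphi(b)}{\mu+\theta}}\right\}.
$$
If $h\ge\theta$, then $h/b\ge1/2$. If $h<\theta$, then the square root is at most $\sqrt2$. In both cases we obtain the stated bound.

*Lower bound for $\ell=0$.* Let $s=K(\sqrt{\mu+\theta}+h)$ for a large constant $K\ge\sqrt M$. Then $s\ge Kb$, and $s+h\le1$ if $c_0$ is small. Take two-point clouds $X$ and $Y$ of diameters $s$ and $s+h$, with $d_H(X,Y)\le h$.

Their masses $s^2/M$ and $(s+h)^2/M$ are at least $\mu$. Their normalizing constants have order $s^2$ and ratio at most $(1+h/s)^2$. On $[(s+h)/2,s]$ we have $f_Y-f_X=4h/M$ and $f_Y(t)+\theta\le4(s-t+b)$. Hence
$$
\mathsf H(p_X,p_Y)\ge\frac{\|\sqrt{f_Y+\theta}-\sqrt{f_X+\theta}\|_2}{\sqrt{\mu(Y)+\theta}}-\frac hs\ge\frac hs\Bigl(c\log^{1/2}\frac s{4b}-1\Bigr),
$$
with $c>0$ independent of $K$. For large $K$ the right side is $\gtrsim(h/s)\log^{1/2}(s/b)$. This is $\gtrsim1$ when $h>\sqrt{\mu+\theta}$. Otherwise it is comparable to the second entry of the stated minimum. ∎

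**Corollary 12.** *Fix $d\ge2$, $\ell\ge0$ and $M\ge1$.*

(i) *As $\theta\to0$, the optimal Lipschitz constant $\sup_{X\ne Y\in\mathcal C_d}\Delta(X,Y)/d_H(X,Y)$ has order $\theta^{-1}\sqrt{\varphi(\theta)}$ for $\ell\ge1$, and $\theta^{-1/2}\log^{1/2}(1/\theta)$ for $\ell=0$.*

(ii) *For fixed $\mu\in(0,c_0]$, as $h\to0$, the quantity $\sup_{0<\theta\le c_0}\Omega(h,\theta,\mu)$ has order $\sqrt{h\varphi(h)}$ for $\ell\ge1$, and $h\log^{1/2}(1/h)$ for $\ell=0$.*

*Proof.* The function $\varphi(b)/b$ is decreasing. For (i), take $\mu=0$ in Theorem 10 and divide by $h$. The resulting expression is largest as $h\to0$, and pairs with $d_H\ge c_0$ contribute at most $1/c_0$. For (ii), the expressions in Theorem 10 are largest as $\theta\to0$. ∎

**Remark 1 (Mixing, layers and sample size).** The Jensen–Shannon divergence is jointly convex, so the upper bounds remain valid for every mixing parameter $\gamma\in[0,1]$. For $\ell\ge1$, inequality (8) shows that their constants do not depend on $M$. The lower bounds are proved for $\gamma=0$ and fixed $M$. For $\ell\ge1$ they use clouds whose cardinality grows as $h+\theta\to0$.

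## 5 Discussion and Conclusion

### 5.1 Summary of Contributions

For clouds of diameter at most one, Theorem 10 settles, up to constants, how far the continuity theorem of Nakayama (2025) can be improved for $\gamma=0$ and small parameters, uniformly in the number of points. For fixed $\theta$, the Hölder exponent improves from $1/2$ to $1$.

For bounds uniform in $\theta$, with landscape mass bounded below, the planar degree-one exponent is $3/5$. The exponent $1/2$ is optimal in all other positive-degree cases with $d\ge2$, with a logarithmic gain for loops in $\mathbb R^3$. The difference between these cases is explained by Theorem 2. In contrast with distance functions, Vietoris–Rips filtrations admit no uniform Sard estimate in degrees two and higher, even in the plane.

### 5.2 Perspectives for Future Research

We have not determined the sharp modulus for a prescribed number of points, or for a number of layers growing with $1/h$. Our perturbations are also adversarial. It would be useful to know how much smaller the modulus becomes under independent measurement errors.
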